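# Non-linear renewal theory under sharp conditions on the stationary perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A non-arithmetic random walk with finite drift $\mu>0$ is perturbed by a slowly changing sequence that converges in distribution, and by a stationary sequence $\xi_n$ that may be any measurable function of the underlying i.i.d. variables. We sharpen three theorems of Kim and Woodroofe for this model. For a class of slowly changing terms that includes quadratic forms in finite-variance sums, the Renewal Theorem needs only $E\log^+|\xi_0|<\infty$, and this moment cannot be lowered. The other two results are governed by $\hat\xi=\sup_{j\ge0}(\xi_{-j}-j)$. The excess over the boundary and the stopped perturbation have a joint limiting distribution if and only if $\hat\xi<\infty$. Suppose that the steps have finite variance, that $E\xi_0^-<\infty$, and that the slowly changing term meets uniform integrability and tail conditions. Then the expected time to pass level $a$ is $a/\mu+\text{constant}+o(1)$ if and only if $E\hat\xi<\infty$.

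*AMS subject classifications:* 60K05, 60G40, 62L10.

*Keywords and phrases:* excess over the boundary, first passage times, maximal ergodic inequality, staggered entry, time reversal.

## 1. Introduction

Many stopping rules of sequential analysis are first passage times of a process that is close to a random walk $S_n$ with drift $\mu>0$. Lai and Siegmund [9] showed that three classical results survive when a slowly changing sequence $\zeta_n$ is added to the walk: the Renewal Theorem, the limit law of the excess over the boundary, and the two-term expansion of the expected passage time. Woodroofe [15] gives an account of the theory. The conditions on the walk and on $\zeta_n$ were refined by Hagwood and Woodroofe [4], Zhang [16], and Nagai and Zhang [13].

A second kind of perturbation appears when subjects enter a study at random times. If the lifetimes are $X_k$ and the interarrival times are $e_k$, then the total time on test at the $n$th inspection is

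$$
\sum_{k=1}^n\min(X_k,\ e_k+\cdots+e_n)=S_n-\sum_{k=1}^n(X_k-e_k-\cdots-e_n)^+. \tag{1}
$$

The last sum is asymptotically stationary and does not change slowly. This leads to the model

$$
Z_n=S_n+\xi_n+\zeta_n \tag{2}
$$

with $\xi_n$ stationary, and to

$$
t_a=\inf\{n\ge n_0: Z_n>a\},\qquad R_a=Z_{t_a}-a, \tag{3}
$$

where $n_0\ge1$ is fixed.

Kim and Woodroofe introduced stationary perturbations in [7] and treated the full model in [8]. There $\xi_n$ is a function of the present and past of an i.i.d. sequence. The term $\zeta_n$ is a quadratic form $T_n'QT_n/n$ in a centered walk $T_n=Y_1+\cdots+Y_n$, plus a small remainder. Their renewal theorem and limit law for $R_a$ require more than $5/2$ moments of $X_1$, four of $Y_1$, and two of $\xi_0$. Their expansion of $E(t_a)$ requires more than three moments of $X_1$ and more than six of $Y_1$. Its proof also uses more than $5/2$ moments of $\xi_n$ and $\zeta_n$.

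This paper determines what is needed of the stationary term. Let

$$
\hat\xi=\sup_{j\ge0}\,(\xi_{-j}-j). \tag{4}
$$

For a non-arithmetic walk, and $\zeta_n=T_n'QT_n/n$ with $E\|Y_1\|^2<\infty$, the results are as follows.

1. The Renewal Theorem holds if $X_1$ has a finite mean and $E\log^+|\xi_0|<\infty$. Without the logarithmic moment, the renewal measure of every unit interval in $(0,\infty)$ can be infinite.
2. If $X_1$ has a finite mean, then $(R_a,\xi_{t_a})$ has a limiting distribution if and only if $\hat\xi<\infty$ w.p.1.
3. If $EX_1^2<\infty$ and $E|\hat\xi|<\infty$, then $E(t_a)-a/\mu$ converges to an explicit finite constant. If $EX_1^2<\infty$ and $E\xi_0^-<\infty$, the condition on $\hat\xi$ is also necessary.

The theorems allow more general $\zeta_n$, and $\xi_n$ may depend on the future as well as the past. The criterion in the third result cannot be expressed through the marginal law of $\xi_0$. The new content concerns $\xi_n$: we do not treat the stochastically unbounded $\zeta_n$ of [13] and [16].

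Since $S_n+\xi_n$ has stationary increments, the renewal theories of Lalley [10], Melfi [12] and Alsmeyer [1] are related. They rest on fading memory, continuity or recurrence hypotheses, none of which is imposed here. For i.i.d. perturbations, Iksanov and Kondratenko [5] give exact conditions for the laws of large numbers for $t_a$.

The proofs use two devices. The first is time reversal, which also underlies the lemmas of [8]. It turns $\xi_n$ into a single random shift of the level, and we bound occupation counts for all shifts simultaneously. The second is to replace $S_n+\xi_n$ by its running maximum from time $-\infty$, as in Loynes's construction [11]; a similar backward maximum appears in [5]. This maximum is again the walk plus a stationary sequence, so $E(t_a)$ can be computed as a renewal function, without Wald's identities.

Section 2 gives the assumptions and five lemmas, and Section 3 the theorems. Section 4 treats smooth functions of means, the statistic (1), and sharpness. The Appendix shows that the remainder terms allowed in [8] are covered too.

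## 2. Preliminaries

Let $W_k$, $k\in\mathbb Z$, be i.i.d. elements of a Polish space. Put $\mathbf W_n=(W_{n+j})_{j\in\mathbb Z}$ and $\mathcal F_n=\sigma(W_k:k\le n)$. Let $X_k=\varphi(W_k)$ be non-arithmetic with mean $0<\mu<\infty$. Define $S_n$ for all $n\in\mathbb Z$ by $S_0=0$ and $S_n-S_{n-1}=X_n$.

In this paper a *stationary* sequence is one of the form $\eta_n=\eta(\mathbf W_n)$ with $\eta$ measurable. Such sequences are ergodic. Let $\xi_n$ be real and stationary. Let $\zeta_n$, $n\ge1$, be real and $\mathcal F_n$-measurable, with

$$
\frac1n\max_{k\le n}|\zeta_k|\to^p0,\qquad \zeta_n\Rightarrow\zeta, \tag{5}
$$

and

$$
\lim_{\delta\to0}\limsup_{n\to\infty}P\Big[\max_{0\le k\le\delta n}|\zeta_{n+k}-\zeta_n|>\epsilon\Big]=0\quad\text{for all }\epsilon>0. \tag{6}
$$

The limit $\zeta$ is taken independent of the $W_k$, and $L$ is its distribution function. These are the *Standing Assumptions* of Sections 2 and 3. They imply $Z_n/n\to^p\mu$, so $t_a<\infty$ w.p.1.

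Three further conditions are imposed only where stated. The first is that there are symmetric functions $\zeta_n^o$ of $W_1,\dots,W_n$, a constant $K_0$, and a function $\gamma\ge0$ with $E\gamma(W_1)<\mu$, such that

$$
\zeta_n^o-\zeta_{n-1}^o\ge-\gamma(W_n)\quad(n\ge2),\qquad \sum_nP[|\zeta_n-\zeta_n^o|>K_0]<\infty. \tag{7}
$$

The other two are of the kind used in [4] and [15]. With $\zeta_n^\sharp=\max_{n/2\le k\le n}|\zeta_k|$, they are

$$
\{\zeta_n^\sharp\}\text{ is uniformly integrable, and }\sum_nP[\zeta_n^\sharp>\epsilon n]<\infty\text{ for all }\epsilon>0, \tag{8}
$$

$$
nP\big[\max_{k\le n}\zeta_k>\epsilon n\big]\to0\quad\text{for all }\epsilon>0. \tag{9}
$$

All three hold for $T_n'QT_n/n$ when $E\|Y_1\|^2<\infty$; see Corollary 1.

Sums over $n$ run over $n\ge1$ unless indicated, and $C$ denotes constants independent of $a$. Let $U=\sum_{n\ge0}P[S_n\in\cdot\,]$ and $\tau_a=\inf\{n\ge0:S_n>a\}$. We use the following classical facts.

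* For a bounded interval $J$, $U(y+J)$ is bounded in $y$ and tends to $|J|/\mu$ as $y\to\infty$. The Key Renewal Theorem holds on the line, and $S_{\tau_a}-a$ has a limiting distribution [3, Ch. XI–XII].
* If $EX_1^2<\infty$, then $\sum_nP[\sup_{k\ge n}|S_k/k-\mu|>\epsilon]<\infty$ for all $\epsilon>0$ (Baum and Katz [2]), and $(S_n-n\mu)^2/n$ is uniformly integrable.
* A random walk with negative drift and finite variance has an integrable maximum (Kiefer and Wolfowitz [6]).

Let $I_{a,\delta}=\{n:|n\mu-a|\le\delta a\}$ and $\omega_{a,\delta}=\max_{k,n\in I_{a,\delta}}|\zeta_k-\zeta_n|$. Let $\Lambda_{a,K}=\{n\ge1:|S_n-a|\le K\}$. By the strong law and (6),

$$
\lim_{a\to\infty}P[\Lambda_{a,K}\subset I_{a,\delta}]=1,\qquad \lim_{\delta\to0}\limsup_{a\to\infty}P[\omega_{a,\delta}>\epsilon]=0. \tag{10}
$$

Time reversal is used in the following form. Let each $V_n$ be a symmetric function of $W_1,\dots,W_n$, and let $\check V_n$ be the same function of $W_0,W_{-1},\dots,W_{1-n}$. The sequences $(V_n)$ and $(\check V_n)$ have the same law. Shifting the $n$th term by $n$ gives

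$$
\sum_nE\,F(\mathbf W_n,V_n)=E\sum_nF(\mathbf W_0,\check V_n) \tag{11}
$$

for measurable $F\ge0$. Note that $\check S_n=-S_{-n}$.

**Lemma 1.** *Let $V_n=S_n+\zeta_n^o$, where $\zeta_n^o$ is symmetric and satisfies the first inequality in (7); $\zeta_n^o\equiv0$ is allowed. Let $N(J)=\#\{n\ge1:V_n\in J\}$. For each $b>0$ there are $c,C>0$ such that*

$$
\sup_xE\exp\{cN[x,x+b]\}<\infty, \tag{12}
$$

*and, for all real $a$ and measurable $B$,*

$$
\sum_nP[\mathbf W_n\in B,\ a\le V_n+\xi_n\le a+b]\le CP[\mathbf W_0\in B]^{1/2}+CE[\log(2+|\xi_0|);\mathbf W_0\in B]. \tag{13}
$$

*Proof.* The walk $S_n'=\sum_{k=1}^n[X_k-\gamma(W_k)]$ has positive drift, and $V_n-V_k\ge S_n'-S_k'$ for $n\ge k\ge1$. Choose $j_0$ with $P[S_j'>b\text{ for all }j\ge j_0]\ge1/2$. At any visit of $V$ to $[x,x+b]$, the conditional probability of no visit $j_0$ or more steps later is at least $1/2$. So $P[N[x,x+b]>kj_0]\le2^{-k}$, which gives (12).

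Now take $c$ corresponding to $b+1$. Let $\check N$ count the visits of $\check V$, and put

$$
H=\frac1c\log\Big(1+\sum_{j\in\mathbb Z}\frac{\exp\{c\check N[a+j,a+j+b+1]\}}{(1+|j|)^2}\Big).
$$

Then $Ee^{cH}\le C$, so $EH^2\le C$. Simultaneously for all real $x$,

$$
\check N[a-x,a-x+b]\le H+\frac2c\log(2+|x|).
$$

By (11), the left side of (13) is $E[\check N[a-\xi_0,a-\xi_0+b];\mathbf W_0\in B]$. Put $x=\xi_0$ and apply the Schwarz Inequality. □

For $V=S$, relations (11) and (12) and the Schwarz Inequality also give

$$
\sum_nP[A,\ n\in\Lambda_{a,K}]\le C_KP(A)^{1/2},\qquad \sum_nE[|f(\mathbf W_n)|;\ n\in\Lambda_{a,K}]\le C_K\|f(\mathbf W_0)\|_2 \tag{14}
$$

for every event $A$ and measurable $f$.

The next lemma generalizes relation (18) of [8]. Freezing $\zeta_n$ at an earlier time is the method of [9].

**Lemma 2.** *Let $\eta_n$ be stationary with values in $\mathbb R^p$, and let $K>0$. As $a\to\infty$, the measures $\sum_nP[(\eta_n,\zeta_n,S_n-a)\in\cdot\,]$, restricted to $\mathbb R^p\times\mathbb R\times[-K,K]$, converge weakly to $P[\eta_0\in dy]\,L(dz)\,dx/\mu$.*

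*Proof.* It is enough to show that

$$
\sum_nE[f(\mathbf W_n)h(\zeta_n);\ S_n-a\in J]\to\frac{|J|}\mu Ef(\mathbf W_0)\,Eh(\zeta) \tag{15}
$$

for bounded measurable $f$, bounded Lipschitz $h$, and bounded intervals $J$. By (14) and approximation in $L^2$, we may suppose that $f(\mathbf W_n)$ depends only on $W_{n-k+1},\dots,W_{n+k}$, for some fixed $k$.

Let $m=\min I_{a,\delta}$. With probability tending to one, every $n$ with $S_n-a\in J$ lies in $I_{a,\delta/2}$ and so exceeds $m+k$. Restrict the sum to $n\ge m+k$, and replace $h(\zeta_n)$ by $h(\zeta_m)$. By (14), the error is at most

$$
C\epsilon+CP[\omega_{a,\delta}>\epsilon]^{1/2}+o(1).
$$

For $n\ge m+k$, the three objects $\mathcal F_m$, $S_{n-k}-S_m$ and $(f(\mathbf W_n),S_n-S_{n-k})$ are independent. So the modified sum equals $E[h(\zeta_m)\psi(a-S_m)]$, where

$$
\psi(y)=E[f(\mathbf W_k)\,U(y-S_k+J)].
$$

The function $\psi$ is bounded and tends to $|J|Ef(\mathbf W_0)/\mu$ as $y\to\infty$. Also $a-S_m\to\infty$ w.p.1 and $\zeta_m\Rightarrow\zeta$. Hence the modified sum has the limit in (15). Let $\delta\to0$ and then $\epsilon\to0$, using (10). □

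Next define

$$
M_n=\sup_{-\infty<k\le n}(S_k+\xi_k),\qquad \xi_n^*=M_n-S_n.
$$

The sequence $\xi_n^*$ is stationary, possibly infinite, and $\xi_0^*=\sup_{j\ge0}(\xi_{-j}-\check S_j)$. When it is finite, let $D_n=M_n-M_{n-1}$. Then $D_n$ is stationary, and

$$
D_0=\Big[\inf_{j\le-1}(X_{j+1}+\cdots+X_0+\xi_0-\xi_j)\Big]^+.
$$

The dichotomy in the next lemma is a form of Tanny's zero–one law [14].

**Lemma 3.** *(a) Either $\hat\xi=\xi_0^*=\infty$ w.p.1, or both are finite w.p.1. In the second case $ED_0=\mu$ and $M_n/n\to\mu$ w.p.1.*

*(b) Let $EX_1^2<\infty$. Then $E|\hat\xi|<\infty$ if and only if $E|\xi_0^*|<\infty$, and in that case $\sum_nP[M_n=M_{\lfloor n/2\rfloor}]<\infty$.*

*Proof.* For $c>0$ let $\xi_n^{(c)}=\sup_{j\ge0}(\xi_{n-j}-cj)$. We claim that, for all real $x$ and integers $r\ge1$,

$$
P[\xi_0^{(c)}>x]\le rP[\xi_0^{(rc)}>x]. \tag{16}
$$

Indeed, if $\xi_{-j}-cj>x$, then $\xi_{-j+i}^{(rc)}>x$ for $0\le i\le j/r$. So $\xi_k^{(rc)}>x$ for a fraction at least $1/r$ of the indices $-j\le k\le0$. The Maximal Ergodic Inequality gives (16).

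Since $\xi_0^{(c)}$ is non-increasing in $c$, neither its almost sure finiteness nor the integrability of its positive part depends on $c$. The event $\{\xi_0^{(c)}=\infty\}$ is shift invariant, so it has probability 0 or 1.

Let $\Theta=\sup_{j\ge0}(|\check S_j-\mu j|-\mu j/2)$. This is finite w.p.1, and it is integrable if $EX_1^2<\infty$. Moreover,

$$
\xi_0^{(2\mu)}-\Theta\le\xi_0^*\le\xi_0^{(\mu/2)}+\Theta. \tag{17}
$$

This proves the dichotomy. In the finite case, the Ergodic Theorem gives $M_n/n\to ED_0\in[0,\infty]$ w.p.1. Since $M_n/n=(S_n+\xi_n^*)/n\to^p\mu$, part (a) follows.

For (b), relations (16) and (17) show that $E\hat\xi^+<\infty$ if and only if $E(\xi_0^*)^+<\infty$. Suppose that $E|\xi_0^*|<\infty$. Since $M_0=M_{-j}$ means $\check S_j=\xi_{-j}^*-\xi_0^*$,

$$
P[M_0=M_{-j}]\le P[S_j\le\mu j/2]+2P[|\xi_0^*|\ge\mu j/4].
$$

The right side is summable in $j$, which gives the last assertion of (b).

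Let $j^*$ be the least $j$ at which the supremum defining $\xi_0^*$ is attained, with $j^*=\infty$ if there is none. If $j^*\ge j$, then $M_0=M_{-j}$. So $Ej^*<\infty$. The inequality

$$
\hat\xi\ge\xi_0^*+\check S_{j^*}-j^*\ge\xi_0^*-\Theta-j^*
$$

now shows that $E\hat\xi^-<\infty$.

Conversely, suppose that $E|\hat\xi|<\infty$, and let $\hat\jmath$ be the least maximizer in (4). In the same way $P[\hat\jmath\ge j]\le2P[|\hat\xi|\ge j/2]$, so $E\hat\jmath<\infty$. Since $\xi_0^*\ge\hat\xi-2\mu\hat\jmath-\Theta$, we get $E(\xi_0^*)^-<\infty$. □

Let $\bar Z_n=\max_{n_0\le k\le n}Z_k$, with $\bar Z_n=-\infty$ for $n<n_0$. Thus $t_a>n$ if and only if $\bar Z_n\le a$.

**Lemma 4.** *If $\hat\xi<\infty$ w.p.1, then for each $K$,*

$$
\max_{n\in\Lambda_{a,K}}\ \max_{l\in\{n-1,n\}}|\bar Z_l-M_l-\zeta_n|\to^p0, \tag{18}
$$

*where an empty maximum is 0. Whether or not $\hat\xi$ is finite, for each bounded interval $J$,*

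$$
\lim_{a\to\infty}\sum_nP[S_n-a\in J,\ t_a>n]=\frac1\mu\int_JP[x+\xi_0^*+\zeta\le0]\,dx. \tag{19}
$$

*Proof.* Suppose that $\hat\xi<\infty$. Fix $\delta<1/2$, and let $m=\min I_{a,2\delta}$ and $m'=\min I_{a,\delta}-1$. By Lemma 3, $(M_{m'}-M_m)/a\to\delta$ w.p.1. By (5) and (10), with probability tending to one,

$$
\Lambda_{a,K}\subset I_{a,\delta}\quad\text{and}\quad M_{m'}-M_m>2\max_{k\le2a/\mu}|\zeta_k|.
$$

On this event, for $n$ and $l$ as in (18), both $M_l$ and $\bar Z_l$ are attained at indices in $(m,l]$. Hence $|\bar Z_l-M_l-\zeta_n|\le\omega_{a,2\delta}$, and (18) follows from (10).

By (18) and (14), the sum in (19) lies, up to $o(1)$, between the two sums

$$
\sum_nP[S_n-a\in J,\ S_n-a+\xi_n^*+\zeta_n\le\pm\epsilon].
$$

Apply Lemma 2 and let $\epsilon\to0$.

Now suppose that $\hat\xi=\infty$, and take $K$ with $J\subset[-K,K]$. Fix $j$ and let

$$
\eta_n=\max_{0\le i\le j}(S_{n-i}+\xi_{n-i})-S_n.
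$$

If $a$ is large, $\Lambda_{a,K}\subset I_{a,\delta}$ and $\omega_{a,2\delta}\le1$, then $\bar Z_n\ge a-K-1+\eta_n+\zeta_n$ for all $n\in\Lambda_{a,K}$. By (10), (14) and Lemma 2, the upper limit of the sum in (19) is at most $(2K/\mu)P[\eta_0+\zeta\le K+1]$. This tends to 0 as $j\to\infty$, because $\eta_0\uparrow\xi_0^*=\infty$. □

**Lemma 5.** *Suppose that $EX_1^2<\infty$ and that (8) holds. If $\eta_n\ge0$ is stationary and $E\eta_0<\infty$, then*

$$
\lim_{K\to\infty}\limsup_{a\to\infty}\sum_nP[K<|S_n-a|\le\eta_n+\zeta_n^\sharp]=0.
$$

*Proof.* Let $\ell=\sup\{j\ge0:S_j\le\mu j/2\}$. By the Baum–Katz theorem, $E\ell<\infty$.

Consider an interval of length $r\ge1$. Call a visit of $S$ to it *late* if it comes more than $2r/\mu$ steps after the first visit. At most $1+2r/\mu$ visits are not late. By the strong Markov property, a late visit occurs with probability at most $P[\ell>2r/\mu]$. So the expected number of late visits is at most

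$$
P[\ell>2r/\mu]\,U[-r,r]\le CrP[\ell>2r/\mu].
$$

Let $K=2^{k_0}\ge1$, and let $\Gamma\ge0$ be any random variable, however it depends on the walk. The set $\{x:2^k<|x-a|\le2^{k+1}\}$ consists of two intervals of length $2^k$. It meets $[a-\Gamma,a+\Gamma]$ only if $\Gamma>2^k$. Summing over $k\ge k_0$ gives

$$
E\,\#\{n:K<|S_n-a|\le\Gamma\}\le CE[\Gamma;\Gamma>K]+C\sum_{k\ge k_0}2^kP[\ell>2^{k+1}/\mu]. \tag{20}
$$

The last sum tends to 0 as $K\to\infty$, since $E\ell<\infty$. The same bound holds for $\check S$.

The events $B_n=\{|S_n-n\mu|+\eta_n+\zeta_n^\sharp>n\mu/2\}$ have summable probabilities. Each term of the sum in the lemma tends to 0 as $a\to\infty$. So, by dominated convergence, the $B_n$ contribute $o(1)$ to that sum.

Off $B_n$, the inequality $|S_n-a|\le\eta_n+\zeta_n^\sharp$ forces $|a-n\mu|\le n\mu/2$. Then

$$
\zeta_n^\sharp\le\Gamma_a:=\max\{|\zeta_k|:a/(3\mu)\le k\le2a/\mu\},
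$$

and so $|S_n-a|\le2\Gamma_a$ or $|S_n-a|\le2\eta_n$. For the first alternative use (20) with $\Gamma=2\Gamma_a$, which is uniformly integrable by (8). For the second use (11), and then (20) for $\check S$ with $\Gamma=2\eta_0$. □

## 3. Main results

The three theorems below correspond to Theorems 1, 3 and 4 of [8]. Each is deduced directly from the lemmas.

**Theorem 1.** *Suppose that either*

(i) *$E\log^+|\xi_0|<\infty$ and (7) holds, or*

(ii) *$E|\xi_0|<\infty$, $EX_1^2<\infty$, and (8) holds.*

*Let $B$ be measurable, let $b>0$, and let $y$ be $\infty$ or a continuity point of $L$. Then*

$$
\lim_{a\to\infty}\sum_nP[\mathbf W_n\in B,\ \zeta_n\le y,\ a<Z_n\le a+b]=\frac b\mu P[\mathbf W_0\in B]\,L(y). \tag{21}
$$

*Proof.* Add the restriction $|S_n-a|\le K$ to each event. By Lemma 2 with $\eta_n=(\mathbf 1_B(\mathbf W_n),\xi_n)$, the sum then converges to

$$
\frac1\mu\int_{-K}^KP[\mathbf W_0\in B,\ \zeta\le y,\ 0<x+\xi_0+\zeta\le b]\,dx.
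$$

As $K\to\infty$, this tends to the right side of (21). So it remains to show that

$$
\lim_{K\to\infty}\limsup_{a\to\infty}\sum_nP[a<Z_n\le a+b,\ |S_n-a|>K]=0. \tag{22}
$$

In case (ii) this follows from Lemma 5 with $\eta_n=b+|\xi_n|$.

In case (i), let $V_n=S_n+\zeta_n^o$. The events $\{|\zeta_n-\zeta_n^o|>K_0\}$ contribute $o(1)$ to the sum in (22), by dominated convergence. Off these events, $a<Z_n\le a+b$ implies $|V_n+\xi_n-a|\le b+K_0$. By (13), the part of the remaining sum with $|\xi_n|>x$ is at most

$$
CP[|\xi_0|>x]^{1/2}+CE[\log(2+|\xi_0|);\ |\xi_0|>x].
$$

This is small for large $x$, uniformly in $a$ and $K$.

Fix $x$. In the part with $|\xi_n|\le x$ we have

$$
|V_n-a|\le K_1:=b+K_0+x\quad\text{and}\quad|\zeta_n|>K-b-x.
$$

Let $n_a=\lfloor a/\mu\rfloor$, so that $V_{n_a}=a+o_p(a)$. The increments of $V$ dominate those of the walk $S'$ in Lemma 1. By the strong law for $S'$, with probability tending to one, all $n$ with $|V_n-a|\le K_1$ lie in $I_{a,\delta}$. The number of these $n$ is bounded in $L^2$ by (12). So this part of the sum is at most

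$$
C_xP[|\zeta_{n_a}|+\omega_{a,\delta}>K-b-x]^{1/2}+o(1).
$$

Let $a\to\infty$, $K\to\infty$, $\delta\to0$ and $x\to\infty$, in that order, to obtain (22). □

The next result needs only the Standing Assumptions.

**Theorem 2.** *If $\hat\xi<\infty$ w.p.1, then for every stationary sequence $\eta_n$ in $\mathbb R^p$, the vector $(\eta_{t_a},R_a,\zeta_{t_a})$ converges in distribution to the probability law*

$$
\frac1\mu P[\eta_0\in dy,\ D_0>r]\,dr\,L(dz),\qquad r>0. \tag{23}
$$

*Otherwise $\xi_{t_a}\to^p\infty$. In particular, $(R_a,\xi_{t_a})$ has a proper limiting distribution if and only if $\hat\xi<\infty$ w.p.1.*

*Proof.* Suppose that $\hat\xi<\infty$. By Lemma 3, (23) has total mass $ED_0/\mu=1$. For open $G\subset\mathbb R^{p+2}$, let

$$
A_n=\{|S_n-a|<K,\ \ 0<Z_n-a<D_n-\epsilon,\ \ (\eta_n,Z_n-a,\zeta_n)\in G\}.
$$

On $A_n$ we have $D_n>0$, so $M_n=S_n+\xi_n$ and

$$
M_{n-1}+\zeta_n=Z_n-D_n<a-\epsilon.
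$$

If the maximum in (18) is at most $\epsilon$, then $A_n$ implies $\bar Z_{n-1}<a<Z_n$ and $t_a=n$. By (14) and (18),

$$
P[(\eta_{t_a},R_a,\zeta_{t_a})\in G]\ge\sum_nP(A_n)-o(1).
$$

The event $A_n$ is an open condition on $((\eta_n,\xi_n,D_n),\zeta_n,S_n-a)$. By Lemma 2, the lower limit of the right side is at least

$$
\frac1\mu\int_0^\infty P[|r-\xi_0-\zeta|<K,\ r<D_0-\epsilon,\ (\eta_0,r,\zeta)\in G]\,dr.
$$

As $K\to\infty$ and $\epsilon\to0$, this increases to the mass that (23) gives to $G$. The Portmanteau Theorem proves the first assertion.

Now suppose that $\hat\xi=\infty$, and fix $x>0$. The right side of (19) is 0, and $S_{\tau_{a-x}}-a$ is stochastically bounded. So $P[t_a>\tau_{a-x}]\to0$. On the complementary event,

$$
a-S_{t_a}\ge x-\big(S_{\tau_{a-x}}-(a-x)\big).
$$

The limit law of the last excess does not depend on $x$. Hence $a-S_{t_a}\to^p\infty$. Also $t_a\le(1+\delta)a/\mu$ with probability tending to one.

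Finally, $\xi_{t_a}>a-S_{t_a}-\zeta_{t_a}$. If $t_a<(1-\delta)a/\mu$, the right side is at least $\delta a-o_p(a)$, by (5) and the strong law. If $t_a\in I_{a,\delta}$, then $|\zeta_{t_a}|\le|\zeta_{\lfloor a/\mu\rfloor}|+\omega_{a,\delta}$. With (10), the two cases give $\xi_{t_a}\to^p\infty$. □

By the Borel–Cantelli Lemma, $E\xi_0^+<\infty$ is sufficient for $\hat\xi<\infty$. For $\eta=\xi$, (23) is the law found in [8].

**Theorem 3.** *Suppose that $EX_1^2<\infty$ and that (8) and (9) hold. Let $\lambda=E\zeta$.*

*(a) If $E|\hat\xi|<\infty$, then $E|\xi_0^*|<\infty$, $E|t_a-\tau_a|=O(1)$, and*

$$
E(t_a)=\frac{a-E\xi_0^*-\lambda}{\mu}+\frac{EX_1^2}{2\mu^2}+o(1)\qquad(a\to\infty). \tag{24}
$$

*(b) If $E|\hat\xi|=\infty$, then $E|t_a-\tau_a|\to\infty$. If in addition $E\xi_0^-<\infty$, then $E(t_a)-a/\mu\to-\infty$.*

*Proof.* By (8), $E|\zeta|<\infty$. For $a>0$ let $N_a=\#\{n\ge0:S_n\le a\}$. We first recall why

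$$
EN_a=\frac a\mu+\frac{EX_1^2}{2\mu^2}+o(1). \tag{25}
$$

Let $z(x)=\mathbf 1\{x\ge0\}-[x^+-E(x-X_1)^+]/\mu$. This equals $E(X_1-x)^+/\mu$ for $x\ge0$ and $E(x-X_1)^+/\mu$ for $x<0$. So $z$ is directly Riemann integrable, with integral $EX_1^2/(2\mu)$. Since $\inf_{n\ge0}S_n$ is integrable, $E(a-S_n)^+\to0$. Telescoping therefore gives $\sum_{n\ge0}Ez(a-S_n)=EN_a-a/\mu$, and the Key Renewal Theorem yields (25).

Write $t_a-N_a=G_a-H_a$, where

$$
G_a=\#\{n:S_n>a,\ t_a>n\},\qquad H_a=\#\{n:S_n\le a,\ t_a\le n\}.
$$

The variable $N_a-\tau_a$ counts the $n>\tau_a$ with $S_n\le a$. Its mean is at most $U(-\infty,0]<\infty$. Both $(t_a-\tau_a)^+-G_a$ and $H_a-(\tau_a-t_a)^+$ lie between 0 and $N_a-\tau_a$. Hence

$$
E|t_a-\tau_a|=EG_a+EH_a+O(1). \tag{26}
$$

By (19) and the Renewal Theorem, the contributions to $EG_a$ and $EH_a$ from $|S_n-a|\le K$ converge to

$$
\frac1\mu E[(\xi_0^*+\zeta)^-\wedge K]\quad\text{and}\quad\frac1\mu E[(\xi_0^*+\zeta)^+\wedge K], \tag{27}
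$$

respectively. With (26) and Lemma 3, this proves the first assertion of (b).

Next we show that

$$
EG_a\to\frac1\mu E(\xi_0^*+\zeta)^-<\infty\quad\text{if }E\xi_0^-<\infty\text{ or }E|\hat\xi|<\infty. \tag{28}
$$

The limit is finite by $\xi_0^*\ge\xi_0$ in the first case, and by Lemma 3 in the second. In view of (27), only the terms with $S_n>a+K$ need to be bounded.

In the first case, $t_a>n\ge n_0$ implies $S_n-a\le\xi_n^-+\zeta_n^\sharp$.

In the second case, suppose that $n\ge2n_0$ and $M_n>M_{\lfloor n/2\rfloor}$. Then $M_n=S_k+\xi_k$ for some $n/2<k\le n$. So $t_a>n$ implies $a\ge Z_k\ge M_n-\zeta_n^\sharp$, whence $S_n-a\le(\xi_n^*)^-+\zeta_n^\sharp$.

The events excluded in these two arguments have summable probabilities, by Lemma 3. Since $P[S_n>a]\to0$ for each $n$, they contribute $o(1)$. Lemma 5 now gives (28).

If $E\xi_0^-<\infty$ and $E|\hat\xi|=\infty$, then $E(\xi_0^*)^+=\infty$ by Lemma 3. So $EH_a\to\infty$ by (27), while $EG_a=O(1)$. Together with (25), this completes (b).

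For (a), it remains to show that

$$
EH_a\to\frac1\mu E(\xi_0^*+\zeta)^+. \tag{29}
$$

Let $m=\lfloor3a/(4\mu)\rfloor$. For large $a$, the terms with $n>2m$ contribute at most $\sum_{n>2m}P[S_n\le3n\mu/4]=o(1)$. Since $\bar Z_m\le S_m+\xi_m^*+\max_{k\le m}\zeta_k$,

$$
P[t_a\le m]\le P\Big[S_m-m\mu>\frac a{12}\Big]+P\Big[\xi_0^*>\frac a{12}\Big]+P\Big[\max_{k\le m}\zeta_k>\frac a{12}\Big].
$$

Each term is $o(1/a)$: the first by the uniform integrability of $(S_m-m\mu)^2/m$, the second because $E|\xi_0^*|<\infty$, and the third by (9). So the terms with $n\le2m$ and $t_a\le m$ contribute $o(1)$.

In the remaining terms, $n/2\le m<t_a\le n$. Therefore

$$
a<Z_{t_a}\le S_n+\xi_n^*+\zeta_n^\sharp.
$$

Lemma 5 with $\eta_n=(\xi_n^*)^+$, together with (27), gives (29). Part (a) follows from (25), (26), (28) and (29). □

Since $\xi_0\le\hat\xi\le\sum_{j\ge0}(\xi_{-j}-j)^+$, a sufficient condition for (a) is $E\xi_0^-+E(\xi_0^+)^2<\infty$.

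**Remark.** In [8] the expansion is written $(a+\rho-\nu-\lambda)/\mu+o(1)$, where $\rho=ED_0^2/(2\mu)$ and $\nu=E(\xi_0D_0)/\mu$. This agrees with (24) when $\xi_n$ is $\mathcal F_n$-measurable and $\rho,\nu$ are finite. Indeed, $D_0=X_0+\xi_0^*-\xi_{-1}^*$, and $\xi_0=\xi_0^*$ on $\{D_0>0\}$. So

$$
D_0^2-2\xi_0D_0=X_0^2-2X_0\xi_{-1}^*+\big[(\xi_{-1}^*)^2-(\xi_0^*)^2\big].
$$

The bracket is integrable because the other terms are. Its shifts telescope, so its mean is zero by the Ergodic Theorem. As $X_0$ and $\xi_{-1}^*$ are independent, $\rho-\nu=EX_1^2/(2\mu)-E\xi_0^*$.

## 4. Examples

We begin with the slowly changing terms produced by Taylor expansions. Let $Y_k\in\mathbb R^d$ be a fixed function of $W_k$, with $EY_1=0$ and $E\|Y_1\|^2<\infty$, and let $T_n=Y_1+\cdots+Y_n$. Let $g:\mathbb R^d\to\mathbb R$ be measurable and twice continuously differentiable near 0, with $g(0)=0$, $\nabla g(0)=0$ and Hessian $2Q$ at 0. Consider

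$$
\zeta_n=ng(T_n/n)+r_n, \tag{30}
$$

where $r_n$ is $\mathcal F_n$-measurable. The model of [8] has $g(y)=y'Qy$.

**Corollary 1.** *Suppose that $r_n\to0$ w.p.1 in (30).*

*(a) Conditions (5) and (6) hold, so Theorem 2 applies.*

*(b) If $\sum_nP[|r_n|>1]<\infty$, then (7) holds. So (21) holds whenever $E\log^+|\xi_0|<\infty$.*

*(c) If $|g(y)|\le C\|y\|^2$ for all $y$ and $E\sup_n|r_n|<\infty$, then (8) and (9) hold. So Theorem 3 applies whenever $EX_1^2<\infty$, with $\lambda=E(Y_1'QY_1)$.*

*Proof.* Under the stated hypotheses, each condition is preserved when $r_n$ is added. So take $r_n=0$.

(a) We have $\zeta_n/n\to0$ w.p.1. Also $\zeta_n=T_n'QT_n/n+\epsilon_n\|T_n\|^2/n$, where $\epsilon_n\to0$ w.p.1. The Central Limit Theorem and Kolmogorov's Inequality give (5) and (6).

(b) Choose $\delta>0$ with $\delta(E\|Y_1\|+2)<\mu$. Choose $s\le1$ with $\|\nabla g\|\le\delta$ on the closed ball of radius $s$ about 0. Let $\pi$ be the projection onto this ball, and let $\zeta_n^o=ng(\pi(T_n/n))$. The map $\pi$ is 1-Lipschitz, and $\|\pi(y)-\pi((1-1/n)y)\|\le1/n$. Also $|g\circ\pi|\le\delta$. Hence

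$$
|\zeta_n^o-\zeta_{n-1}^o|\le\delta(\|Y_n\|+2).
$$

Finally, $\sum_nP[\zeta_n\ne\zeta_n^o]\le\sum_nP[\|T_n\|>sn]<\infty$ by the Baum–Katz theorem.

(c) We have $\zeta_n^\sharp\le2C\max_{k\le n}\|T_k\|^2/n$. This is uniformly integrable, by the uniform integrability of $\|T_n\|^2/n$ and Doob's Inequality for the submartingale $(\|T_k\|/\sqrt n-x)^+$, $k\le n$. If $\zeta_n^\sharp>\epsilon n$, then $\|T_k\|/k>(\epsilon/C)^{1/2}$ for some $k\ge n/2$. So the Baum–Katz theorem completes (8).

For (9) we use Hoffmann-Jørgensen's argument. Stop when $\|T_k\|$ first exceeds $u$, and apply Kolmogorov's Inequality before and after that time. This gives

$$
P\big[\max_{k\le m}\|T_k\|>3u\big]\le mP[\|Y_1\|>u]+\big(mE\|Y_1\|^2/u^2\big)^2.
$$

Take $m=2^j$ and $9u^2=2^{j-1}x$, and sum over $0\le j\le1+\log_2n$:

$$
P\Big[\max_{k\le n}\frac{\|T_k\|^2}k>x\Big]\le\frac{36}xE\big[\|Y_1\|^2;\ 18\|Y_1\|^2>x\big]+\frac{C'(1+\log n)}{x^2}.
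$$

For $x=\epsilon n/C$ this is $o(1/n)$. □

**Example 1** (Total time on test). In (1), let the lifetimes $X_k>0$ have any non-arithmetic law with finite mean $\mu$. Let the $e_k$ be exponential with rate $\theta$, independent of the lifetimes. Then (1) has the form (2), with $W_k=(X_k,e_k)$ and

$$
\xi_n=-\sum_{k\le n}(X_k-e_k-\cdots-e_n)^+,\qquad \zeta_n=\sum_{k\le0}(X_k-e_k-\cdots-e_n)^+.
$$

The expected number of non-zero terms in $\xi_0$ is $\theta\mu$. So $\xi_0$ is finite, and $|\xi_0|\ge\zeta_n\downarrow0$. Since $\hat\xi\le0$, Theorem 2 gives the limit law of the excess with no further assumption.

The sequence $S_n+\xi_n$ is non-decreasing, so $\xi_0^*=\xi_0$. Also

$$
E|\xi_0|=\theta\int_0^\infty E(X_1-s)^+\,ds=\tfrac12\theta EX_1^2.
$$

If $EX_1^2<\infty$, Theorem 3 therefore gives

$$
E(t_a)=\frac a\mu+\frac{(1+\theta\mu)EX_1^2}{2\mu^2}+o(1).
$$

To apply [8], one would need more than three moments of the lifetimes. □

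**Example 2** (The logarithmic moment is sharp). Let $\zeta_n\equiv0$, and let $W_k=(X_k,\chi_k,\kappa_k)$ have independent components, as follows.

* $X_k$ is 0 with probability $1/2$ and is otherwise uniform on $(0,1)$.
* $\chi_k\ge0$ has any law with $E\log^+\chi_k=\infty$.
* $\kappa_k$ is a positive integer, taking every value with positive probability.

The walk $\check S$ is non-decreasing, and successive sites that it visits are less than 1 apart. The numbers of visits to its positive sites are i.i.d. geometric variables, independent of the sites.

If $\chi_0\ge1$, let $s$ be the leftmost of the most visited sites in $[\kappa_0,\kappa_0+\chi_0]$, and put $\xi_0=\kappa_0-s$. Otherwise put $\xi_0=0$. Then $\xi_0$ is $\mathcal F_0$-measurable and $|\xi_0|\le\chi_0$.

The interval contains at least $\lfloor\chi_0\rfloor$ sites. The maximum of $v$ such geometric variables has mean at least $c\log v$. So by (11), for every integer $k\ge1$,

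$$
\sum_nP[Z_n=k]\ge cP[\kappa_0=k]\,E\log^+\lfloor\chi_0\rfloor=\infty.
$$

Thus no bound on the tail of $|\xi_0|$ that allows an infinite logarithmic moment is sufficient for (21). This is so even for bounded steps and perturbations that do not depend on the future. □

**Example 3** (The marginal law does not decide). Suppose first that $\xi_n$ is a function of $W_n$ alone. Then

$$
P[\hat\xi\le x]=\prod_{j\ge0}P[\xi_0\le x+j].
$$

This decays at least geometrically as $x\to-\infty$, so $E\hat\xi^-<\infty$. Moreover, $P[\hat\xi>x]$ lies between $1-e^{-s(x)}$ and $s(x)$, where $s(x)=\sum_{j\ge0}P[\xi_0>x+j]$. Hence $\hat\xi<\infty$ if and only if $E\xi_0^+<\infty$. For $p>0$, $E(\hat\xi^+)^p<\infty$ if and only if $E(\xi_0^+)^{p+1}<\infty$. The criterion in Theorem 3 is therefore $E(\xi_0^+)^2<\infty$.

Now let $\chi_n\ge0$ be a function of $W_n$ with $E\chi_0^2<\infty=E\chi_0^3$, and put $\xi_n=\sup_{j\ge0}(\chi_{n-j}-j)$. Then $\hat\xi=\xi_0$ and $E\xi_0<\infty=E\xi_0^2$. Under the hypotheses of Theorem 3, the expansion (24) holds for this sequence. For an i.i.d. perturbation with the same marginal law, $E(t_a)-a/\mu\to-\infty$. □

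## 5. Appendix

In [8], $\zeta_n=\zeta_n'+r_n$ with $\zeta_n'=T_n'QT_n/n$, and the remainder satisfies

$$
n^\kappa\sum_{n\le k\le n+n^{2/3}}P[|r_k|\ge\epsilon]\to0\quad\text{for all }\epsilon>0, \tag{31}
$$

with $\kappa=0$ or $1$. We check that these remainders are covered. Values with $n<n_0$ do not matter, so set $r_n=0$ for them.

**The expected passage time.** The proof of Theorem 4 of [8] uses $\kappa=1$. Through relation (14) of that paper, it also uses moment bounds that imply $\sup_nE|r_n|^p<\infty$ for some $p>5/2$. By (31),

$$
\sum_{2^k\le n<2^{k+1}}P[|r_n|\ge\epsilon]=O(2^{-2k/3}).
$$

Hölder's Inequality then gives

$$
\sum_{2^k\le n<2^{k+1}}E[|r_n|;|r_n|\ge\epsilon]\le C\,2^{k/p}\,2^{-(2k/3)(1-1/p)}=C\,2^{k(5-2p)/(3p)}.
$$

This is summable in $k$. So $r_n\to0$ w.p.1 and $E\sup_n|r_n|<\infty$, and Corollary 1(c) applies.

**The renewal theorem and the excess.** Here $\kappa=0$, and $r_n$ need not satisfy (6). We show that (21) and the convergence to (23) still hold, provided that

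$$
EX_1^2+E\xi_0^2+E\|Y_1\|^4+\sup_nEr_n^2<\infty.
$$

These are the standing assumptions of [8], without the additional moment of $X_1$ required there.

Let $Z_n'=S_n+\xi_n+\zeta_n'$, to which Corollary 1 applies. Let

$$
F_n=\{|r_n|>\epsilon,\ |Z_n'-a|\le b+|r_n|\}.
$$

We claim that, for all $\epsilon,b>0$,

$$
\sum_nP(F_n)\to0\qquad(a\to\infty). \tag{32}
$$

Put $v=a/\mu$ and fix $A\ge1$. By (31), the terms with $|n-v|\le Av^{2/3}$ contribute $o(1)$. Split the other indices into blocks $w<|n-v|\le2w$, where $w=2^kAv^{2/3}$ and $k\ge0$. For such a block let

$$
h=\tfrac12\mu w(v+2w)^{-1/3},
$$

so that $1\le h\le\mu w/2$ for large $a$.

On $F_n$ we have $|S_n-a|\le\beta_n:=b+|r_n|+|\xi_n|+|\zeta_n'|$, and $\sup_nE\beta_n^2<\infty$. So the sum of $P[\beta_n>h]$ over the block is at most $Cw/h^2$.

If $|S_n-a|\le h$ for an $n$ in the block, then $|S_n-n\mu|\ge\mu w/2$. By Kolmogorov's Inequality, such an $n$ exists with probability at most $C(v+2w)/w^2$. From the first one on, the expected number of them is at most $U[-2h,2h]\le Ch$. The block therefore contributes at most

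$$
\frac{Cw}{h^2}+\frac{Ch(v+2w)}{w^2}\le\frac{C(v+2w)^{2/3}}w.
$$

The sum over blocks is at most $C/A+o(1)$. Letting $A\to\infty$ proves (32).

Off $F_n$, either $|r_n|\le\epsilon$, or neither $Z_n$ nor $Z_n'$ is within $b$ of $a$. So, up to $o(1)$, the sum in (21) lies between the corresponding sums for $(\zeta_n',Z_n')$ with $y$ and the endpoints of the interval moved by $\epsilon$. Letting $\epsilon\to0$ gives (21).

For the excess, let $t_a'$ and $R_a'$ refer to $Z'$. If no $F_n$ occurs and $2\epsilon<R_{a-\epsilon}'\le b$, then $t_a=t_a'$ and $|r_{t_a}|\le\epsilon$. By (32) and Theorem 2, the limiting probability of this event tends to one as $\epsilon\to0$ and $b\to\infty$. Hence $P[t_a=t_a']\to1$ and $r_{t_a}\to^p0$, and the convergence to (23) passes from $Z'$ to $Z$. □
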